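# Accuracy Limits in Characterizing Optimal Rates for Lossy Coding of Binary Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how accurately one can calculate the optimal one-shot rate at a given distortion, when the source is a random member of a finite class of binary classifiers of doubling dimension $d$ and the decoder may output any classifier. The prior and the joint statistics of $k\ge2$ classifiers at a time determine the rate to within $O(d/k+\log d)$ bits, and can leave it uncertain by order $d/k$. The same accuracy is achieved by a randomized algorithm in time $2^{O(kd)}$ times a polynomial in the input length. Under the Gap Exponential Time Hypothesis (Gap-ETH), this exponent is optimal when $k$ is a large constant or a fixed fractional power of $d$. Hence no function of the prior and the pairwise distances, and under Gap-ETH no polynomial-time algorithm, gives the rate at the same distortion to within $o(d)$ bits.

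**Index Terms**—Lossy Coding, Doubling Dimension, Hardness of Approximation, Bayesian Learning, Active Learning

## I. Introduction

In this work, we ask how precisely the optimal rate of a one-shot lossy code can be calculated. Let $R(D)$ be the least expected number of bits from which a random variable can be recovered to within expected distance $D$. Yang, Hanneke, & Carbonell [1] showed that, in a space of doubling dimension $d$ and diameter $\bar\rho$, every $D<\bar\rho/2$ satisfies
$$H\big(Q(D\log_2(\bar\rho/D))\big)-O(d)\le R(D)\le H(Q(D))+1, \tag{1}$$
where $Q(D)$ is the Voronoi partition of a maximal $D$-packing. When $\bar\rho/D$ is bounded, this locates $R(D)$ to within $O(d)$ bits. The entropies in (1) have two attractive properties: they depend only on the prior and the pairwise distances, and they are easy to compute. The authors ask whether the logarithmic factor can be removed, and whether the additive constant can be improved.

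We consider these questions in the application for which (1) was designed. There the source is a binary classifier, distance is the probability of disagreement, and the decoder may return a classifier outside the class. We allow *any* quantity in place of the packing entropy. We find that a quantity with either of the two properties above cannot estimate $R(D)$, at the same $D$, to within $o(d)$ bits. For the first property this is unconditional, and for the second it assumes Gap-ETH. We also determine, for finite classes, what further accuracy costs. Up to a $\log d$ term, an error of order $d/k$ requires statistics of order $k$ and, under the same hypothesis, time $2^{\Theta(kd)}$.

There is much related work. Shannon's rate-distortion function can be computed by Blahut's algorithm [2], and Li & El Gamal [3] showed that it is within a logarithmic term of the one-shot rate. However, that algorithm maintains a weight for every reproduction, and here there are exponentially many. The standard remedy for Hamming distortion, due to Li, Ma, & Wang [4], is to use majority votes of a few source words. A relative error of $1/k$ needs order $k^2$ voters [5], so enumeration over a class of size $n$ takes time $n^{O(k^2)}$. We draw the voters adaptively, which lowers this to $2^{O(kd)}\mathrm{poly}(n)\le n^{O(k)}$. The subproblem we solve is that of finding a mode of a kernel density, for which quasi-polynomial algorithms are known for other kernels [6], [7]. Our procedure resembles the mean-shift iteration used there.

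On the side of lower bounds, large additive gaps are known to be hard for minimum-entropy coloring [8], and clustering is known to become harder when the centers are unrestricted [9]. We are not aware of an earlier matching trade-off between time and accuracy for the optimal rate. Our unconditional example uses the moment-matching method of [10], [11], and our use of exponential kernels to measure dimension follows Kawabata & Dembo [12].

## II. Definitions

An *instance* consists of a finite set $\mathcal Z$, a random point $Z\in\mathcal Z$, a class $\mathcal X=\{x_1,\dots,x_n\}$ of distinct elements of $\mathcal X^*=\{-1,+1\}^{\mathcal Z}$, and a prior $\pi$ on $\mathcal X$. We write $X\sim\pi$ for the target, and $\rho(x,y)=\mathbb P(x(Z)\ne y(Z))$. Logarithms, entropies and divergences are in base 2, except where $\ln$ appears.

**Definition 1.** For $D>0$, $R(D)$ is the infimum of $\mathbb E|\phi(X)|$ over prefix-free binary encoders $\phi$ on $\mathcal X$ and decoders $\psi$ into $\mathcal X^*$ with $\mathbb E\rho(X,\psi(\phi(X)))\le D$.

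**Definition 2.** Let $d$ be the least number $d\ge2$ such that each ball of $\mathcal X$ is covered by at most $2^d$ balls of half the radius, centered in $\mathcal X$.

This is the doubling dimension, raised to 2 if it is smaller. Note that $d\le\max\{2,\log n\}$.

### A. Statistics of Order k

**Definition 3.** Two instances with the same $n$ and the same values $\pi(x_i)$ are *$k$-equivalent* if they assign the same value to $\mathbb E[x_{i_1}(Z)\cdots x_{i_j}(Z)]$ for all $j\le k$ and all $i_1,\dots,i_j$.

In particular, 2-equivalent instances are isometric. They have the same $d$, the same packings, and the same partition entropies.

### B. Algorithms

An algorithm receives the table of values $x_i(z)$, the law of $Z$, the prior, and $D$. All numbers are rational, and $L$ denotes the length of this input.

**Definition 4.** A randomized algorithm has *error* $\Delta(d)$ if, on every input, its output is within $\Delta(d)$ of $R(D)$ with probability at least $2/3$.

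Gap-ETH [13], [14] asserts the following for some $\gamma_0>0$. No randomized algorithm with running time $O(2^{\gamma_0M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\gamma_0M$ clauses. The weaker hypothesis ETH asserts the same for satisfiable versus unsatisfiable formulas.

## III. Main Results

Our first result describes what can be learned about $R(D)$ from statistics of a given order. The constants in all three theorems are absolute.

**Theorem 1.** *Let $k\ge2$.*

*(a) The optimal rates of two $k$-equivalent instances satisfy $|R_0(D)-R_1(D)|=O(d/k+\log d)$ for all $D>0$.*

*(b) There is a constant $c>0$ such that, for every $n\ge4$, there are two $k$-equivalent instances with $d=\log n$, and a $D>0$, for which $R_1(D)=0$ and $R_0(D)\ge cd/k-2$.*

The other two results describe what can be learned in a given time.

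**Theorem 2.** *For every integer $k\ge1$, given with the input, there is an algorithm with error $O(d/k+\log d)$ and running time $2^{O(kd)}\mathrm{poly}(L)$.*

**Theorem 3.** *Assume Gap-ETH. There are constants $c,k_0>0$ with the following properties.*

*(a) For each fixed $k\ge k_0$, no algorithm has error $d/k+O(\log d)$ and running time $O(2^{ckd}L^{ck})$.*

*(b) For each fixed $\alpha\in(0,1)$, no algorithm has error $d^\alpha+O(\log d)$ and running time $2^{cd^{2-\alpha}}\mathrm{poly}(L)$.*

*Assuming only ETH, there is a constant $a$ such that no polynomial-time algorithm has error $O(d/\log^a d)$.*

Since $2^d\le4n$, Theorem 2 achieves error $\varepsilon d+O(\log d)$ in polynomial time for every fixed $\varepsilon>0$. Theorem 3(a) shows that the degree of the polynomial must grow linearly in $1/\varepsilon$, so error $o(d)$ is impossible in polynomial time. Theorem 3(b) matches Theorem 2 at $k\approx d^{1-\alpha}$. Theorem 1(b) with $k=2$ rules out error $o(d)$ for every function of the metric space and the prior, however expensive to compute.

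The lower bounds also hold in the range $D<\bar\rho/2$ of (1). To see this, scale the probabilities of $\mathcal Z$ by $t\le1/4$, and give the remaining mass to a new point that every classifier labels $+1$. Then add one classifier, of prior probability zero, that labels the new point $-1$ and agrees with $x_1$ elsewhere. The new rate at $tD$ is the old rate at $D$. The diameter is at least $3/4$, $k$-equivalence is preserved, and the dimension is at most $\log(n+1)$.

The freedom of the decoder is essential. If it must answer in $\mathcal X$, then the rate depends only on $\rho$ and $\pi$, and the method of Section V gives error $O(\log d)$ in polynomial time.

## IV. Proof of Theorem 1

We begin with three lemmas, which are used again in later sections. Given $s\ge0$ and a nonzero $w:\mathcal X\to[0,\infty)$, define for $y\in\mathcal X^*$
$$\Phi(y)=\sum_{x\in\mathcal X}w(x)2^{-s\rho(x,y)},\qquad \mu_y(x)=\frac{w(x)2^{-s\rho(x,y)}}{\Phi(y)}.$$

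**Lemma 1.** *If $y^*$ maximizes $\Phi$, then $s\sum_x\mu_{y^*}(x)\rho(x,y^*)\le23d$.*

*Proof:* Assume $s>0$, and put $r=d/s$. A ball of radius $r$ about $x\in\mathcal X$ has $w$-mass at most $2^d\Phi(x)\le2^d\Phi(y^*)$. For an integer $t\ge1$, the set $\{x:\rho(x,y^*)<tr\}$ lies in a ball of $\mathcal X$ of radius $2tr$. It is therefore covered by at most $(4t)^d$ balls of radius $r$, and so
$$\mu_{y^*}\{x:t-1\le\rho(x,y^*)/r<t\}\le(4t)^d\,2^d\,2^{-(t-1)d}=(16t2^{-t})^d.$$
For $t\ge7$ this is at most $16t2^{-t}$. The mean of $\rho(x,y^*)/r$ is thus at most $6+16\sum_{t\ge7}t^22^{-t}<23$. ∎

Let $J(D)$ be Shannon's rate-distortion function: the minimum of $I(X;Y)$ over $\mathcal X^*$-valued $Y$ with $\mathbb E\rho(X,Y)\le D$. For a distribution $q$ on $\mathcal X^*$, and $x\in\mathcal X^*$, put
$$g_q(x)=\sum_yq(y)2^{-s\rho(x,y)},\qquad F(s)=\min_q\mathbb E[-\log g_q(X)].$$
We use the standard duality theorem [2], [15], which gives
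$$J(D)=\max_{s\ge0}\,(F(s)-sD). \tag{2}$$
Moreover, for a maximizing $s$, an optimal channel has the form
$$\mathbb P(Y=y\mid X=x)=q(y)\lambda(x,y),\qquad\lambda(x,y)=2^{-s\rho(x,y)}/g_q(x), \tag{3}$$
where $q$ is the law of $Y$ and $s\,\mathbb E\rho(X,Y)=sD$. For $w=\pi/g_q$, we have $\Phi\le1$, with equality on the support of $q$.

**Lemma 2.** *A maximizer in (2) has $sD\le23d$. Consequently, $J(D)\le J((1+t)D)+23td$ for all $t\ge0$.*

*Proof:* Under (3), the law of $X$ given $Y=y$ is $\mu_y$, and $y$ maximizes $\Phi$. Averaging Lemma 1 over $Y$ gives the first claim. For the second, note that $J((1+t)D)\ge F(s)-s(1+t)D=J(D)-tsD$. ∎

The next lemma adapts the exponential-race coding of [3].

**Lemma 3.** $J(D)\le R(D)\le J(D)+\log d+O(1)$.

*Proof:* The first inequality holds because $\mathbb E|\phi(X)|\ge H(\phi(X))\ge I(X;\psi(\phi(X)))$.

For the second, take the channel (3). For each $y$ in the support of $q$, draw an exponential variable $T_y$ of rate $q(y)$, independently of each other and of $X$. Let $Y$ be the $y$ minimizing $T_y/\lambda(X,y)$, and let $V$ be the minimum value. Then $(X,Y)$ follows (3), and $V$ is exponential of rate 1. Define probability densities on $(0,\infty)$ by
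$$f_y(t)=\frac1{2dt}\exp\big(-|\ln(t\,g_q(y))|/d\big).$$
The density of $T_y$ is at most $q(y)$, so $\mathbb E\sum_yf_y(T_y)\le1$. Given $T=(T_y)_y$, we compare the law of $Y$ with the distribution proportional to $f_y(T_y)$. By the inequalities of Gibbs and Jensen,
$$H(Y\mid T)\le\mathbb E[-\log f_Y(T_Y)]=\mathbb E\log T_Y+\log(2d)+\tfrac1d\,\mathbb E|\log(T_Yg_q(Y))|.$$
Since $T_Y=V\lambda(X,Y)$, the first term is $J(D)+\mathbb E\log V\le J(D)$. The triangle inequality gives $|\log(g_q(Y)/g_q(X))|\le s\rho(X,Y)$. Hence the last expectation is at most $\mathbb E|\log V|+2sD$, which is $O(d)$ by Lemma 2.

Huffman coding of $Y$, for each $T$, now gives a mixture of finitely many codes. Its mean length is at most $J(D)+\log d+O(1)$, and its mean distortion is at most $D$. It remains to remove the randomness.

By linear programming, a mixture of two of these codes does as well. Allow each $x$ its own probability of using the first of the two, and minimize the expected length subject to the distortion constraint. At an optimal vertex, at most one $x$ has a fractional probability. Give that $x$ the codeword $1$, decoded as $x$ itself, and prefix the two codes by $00$ and $01$. This adds at most two bits and does not increase the distortion. ∎

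*Proof of Theorem 1:* The idea is that the best distortion attainable from a given posterior involves the function $|t|$. Statistics of order $k$ see only polynomials of degree $k$, and these approximate $|t|$ to within order $1/k$ and no better.

For a distribution $\mu$ on the indices, let $b_\mu(z)=\sum_i\mu_ix_i(z)$. A pointwise majority vote is optimal, so
$$\kappa(\mu):=\min_{y\in\mathcal X^*}\sum_i\mu_i\rho(x_i,y)=\tfrac12\,\mathbb E\big[1-|b_\mu(Z)|\big].$$
We write $\kappa_0,\kappa_1$ for this quantity in the two instances.

(a) Jackson's theorem [16] gives a polynomial $p_0$ of degree at most $k-2$ that is within $O(1/k)$ of the 1-Lipschitz function $1/(1+|t|)$ on $[-1,1]$. Then $p(t)=(1-t^2)p_0(t)$ satisfies
$$|p(t)-(1-|t|)|\le\eta\,(1-|t|)$$
for some $\eta=O(1/k)$. Since $\mathbb Ep(b_\mu(Z))$ is the same in both instances, we get $(1-\eta)\kappa_1(\mu)\le(1+\eta)\kappa_0(\mu)$. Also, $\kappa_1(\mu)\le\sum_{i,j}\mu_i\mu_j\rho(x_i,x_j)\le2\kappa_0(\mu)$. Using the first bound when $\eta\le1/2$, and the second otherwise, we have $\kappa_1\le(1+4\eta)\kappa_0$.

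Take an optimal channel for $J_0(D)$, regarded as a channel on the index of the target, and decode its output optimally in instance 1. This shows $J_1((1+4\eta)D)\le J_0(D)$. By Lemma 2, $J_1(D)\le J_0(D)+92\eta d$. Symmetry and Lemma 3 complete this part.

(b) By [11, Lemma 1] and Bernstein's theorem quoted there, there are distributions $\nu_0,\nu_1$ on $[-1,1]$ with the same first $k$ moments and
$$\int|t|\,d\nu_1-\int|t|\,d\nu_0=2\delta,\qquad\delta\ge c/k.$$
Let $\mathcal Z=\{-1,+1\}^n$, let $x_i(z)=z_i$, and let $\pi$ be uniform. In instance $j$, generate $Z$ by drawing $U\sim\nu_j$ and then drawing the coordinates independently with mean $U$. A product of $l$ distinct coordinates has mean $\mathbb EU^l$, so the instances are $k$-equivalent.

We have $\mathbb EU^2<1$, since otherwise both absolute moments would equal 1. All pairwise distances equal $(1-\mathbb EU^2)/2>0$, so $d=\log n$. Put $D=\frac12(1-\int|t|\,d\nu_1)>0$. Jensen's inequality gives $\kappa_1(\pi)\le D$, and thus $R_1(D)=0$.

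In instance 0, given $U$, the variable $b_\mu(Z)$ has mean $U$ and variance at most $\|\mu\|_2^2$. Hence $\kappa_0(\mu)\ge D+\delta-\|\mu\|_2/2$. For any channel of distortion at most $D$, the posterior $\mu$ therefore satisfies $\mathbb E\|\mu\|_2\ge2\delta$.

Let $h$ be the total mass of the atoms of $\mu$ that exceed $n^{-1/2}$. Then $\|\mu\|_2\le h+n^{-1/4}$. Using $t\log t\ge-(\log e)/e$ on the other atoms,
$$\mathrm{KL}(\mu\|\pi)\ge\tfrac12h\log n-(\log e)/e.$$
Averaging over the channel output, we obtain
$$R_0(D)\ge J_0(D)\ge\tfrac12(2\delta-n^{-1/4})\log n-\tfrac{\log e}{e}\ge\delta d-2.\qquad∎$$

## V. Proof of Theorem 2

The main step is to maximize $\Phi$ approximately. A majority of $k^2$ samples from $\mu_{y^*}$ would suffice, but $y^*$ is unknown. We instead sample each voter from $\mu_y$, where $y$ is the majority of the earlier voters. The $j$th guess then costs only $O(d/\sqrt j)$ bits of divergence, and these costs sum to $O(kd)$.

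**Lemma 4.** *Draw $X_1$ uniformly from $\mathcal X$. For $j\ge1$, let $Y_j$ be the pointwise majority of $X_1,\dots,X_j$, with ties broken toward $+1$, and draw $X_{j+1}$ from $\mu_{Y_j}$. With probability at least $n^{-2}2^{-O(kd)}$,*
$$\Phi(Y_{k^2})\ge2^{-736d/k}\max_y\Phi(y).$$

*Proof:* Fix a maximizer $y^*$ and put $\mu=\mu_{y^*}$. A direct calculation gives, for every $y$,
$$\chi(y):=s\sum_x\mu(x)\big(\rho(x,y)-\rho(x,y^*)\big)=\mathrm{KL}(\mu\|\mu_y)+\log\frac{\Phi(y^*)}{\Phi(y)}. \tag{4}$$
Both terms on the right are nonnegative, so each is at most $\chi(y)$. In particular, $y^*$ attains $\kappa(\mu)$, and Lemma 1 gives $s\kappa(\mu)\le23d$.

Let $\mathbb P$ be the law of $(X_1,\dots,X_{k^2})$ in the procedure. Let $\mathbb Q$ be the law under which these are independent with distribution $\mu$. We claim that
$$\mathbb E_{\mathbb Q}\chi(Y_j)\le16s\kappa(\mu)/\sqrt j\le368d/\sqrt j. \tag{5}$$
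Consider a point $z$ whose minority label has $\mu$-probability $a\le1/2$. The optimal loss at $z$ is $a$. The expected excess loss of $Y_j$ at $z$ is at most $(1-2a)\Pr(\bar a\ge1/2)$, where $\bar a$ is the fraction of voters with the minority label.

If $a\ge1/4$, Markov's inequality bounds this by $2\mathbb E|\bar a-a|\le1/\sqrt j\le4a/\sqrt j$. If $a<1/4$, Chebyshev's inequality bounds it by $16a/j$. Averaging over $z$ proves (5).

Let $A$ be the event $\chi(Y_{k^2})\le736d/k$. By (4), $A$ implies the desired conclusion, and by (5), $\mathbb Q(A)\ge1/2$. The chain rule, (4) and (5) give
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\log n+\sum_{j<k^2}368d/\sqrt j\le\log n+736kd.$$
By data processing, $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(A)\log(1/\mathbb P(A))-1$. Therefore $\mathbb P(A)\ge n^{-2}2^{-1472kd-2}$. ∎

*Proof of Theorem 2:* We may assume $d$ is known. Indeed, a maximal set of points at mutual distances greater than $r/2$ in a ball of radius $r$ is an $r/2$-cover, and has at most $2^{2d}$ points. Computing one for each ball, with $r$ ranging over the pairwise distances, gives an upper bound on $d$ within a factor of 2. The lemmas remain valid with that bound. We may also assume $k\le\lceil d\rceil$.

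Fix $s$. We estimate $F(s)$ by a conditional gradient iteration. We maintain a distribution $q$, initially uniform on $\mathcal X$, together with
$$g=g_q+1/n,\qquad w=\pi/g,\qquad\Psi=\mathbb E[-\log g(X)]\in[-1,\log n].$$
Mixing $q$ equally with the uniform distribution on $\mathcal X$ shows that $F(s)\le\Psi+1$. For any $q'$, Jensen's inequality gives $\mathbb E\log(g_{q'}(X)/g(X))\le\log\sum_yq'(y)\Phi(y)$. Thus
$$\Psi-\log\max_y\Phi(y)\le F(s)\le\Psi+1. \tag{6}$$

In each round, we repeat the procedure of Lemma 4 and keep the output $y$ with the largest $\Phi(y)$. We stop if $\Phi(y)<2$. Otherwise we replace $q$ by $(1-\eta)q+\eta\delta_y$, with $\eta=1/(2n^2)$. This multiplies $g(x)$ by $1+\eta u(x)$, where
$$u(x)=\frac{2^{-s\rho(x,y)}-g_q(x)}{g(x)}\in[-1,n],\qquad\mathbb Eu(X)\ge\Phi(y)-1\ge1.$$
Since $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, the value $\Psi$ falls by at least $\eta-\eta^2n^2=1/(4n^2)$. There are therefore polynomially many rounds. If the last round meets the guarantee of Lemma 4, then (6) shows that the final value $\Psi_s$ is within $736d/k+1$ of $F(s)$.

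Run this for $s=j/D$, $j=0,\dots,\lceil23d\rceil$, and output $\max_s(\Psi_s-sD)$. The function $F$ is nondecreasing, so by Lemma 2, restricting (2) to this grid loses at most 1. The output is thus within $O(d/k+1)$ of $J(D)$, and Lemma 3 gives the stated error.

With $2^{O(kd)}\mathrm{poly}(L)$ repetitions per round, all rounds meet their guarantee with probability at least $3/4$. Polynomially many bits of precision suffice throughout, provided weights are divided by their maximum before sampling. ∎

For a decoder restricted to $\mathcal X$, Lemmas 1–3 hold unchanged and $\Phi$ can be maximized by enumeration. This proves the remark at the end of Section III.

## VI. Proof of Theorem 3

We reduce from maximum cut. At distortion just below $1/2$, the rate of a weakly dependent source is governed by the largest variance of a signed sum of its coordinates, and this variance can encode the size of a cut.

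Two difficulties arise. First, one good sign vector does not make a good code, so we arrange for a large and well-spread family of them. Second, the source has exponentially many values, so we thin it out using a small-bias sample space. We rely on two published results.

**Lemma 5** ([17, Section 9]). *Let $S$ be a sum of $m$ variables, each of mean zero and bounded by 1 in absolute value. Suppose each is a function of some subset of a family of independent variables, and each such subset meets at most $b-1$ of the others. Then the $r$th cumulant of $S$ has absolute value at most $2^{r-1}r^{r-2}b^{r-1}m$.*

Since $r^{r-2}/r!\le e^r$, summing the cumulant series gives, for $0\le\theta\le1/(4eb)$,
$$\ln\mathbb Ee^{\theta S}=\tfrac12\theta^2\,\mathbb ES^2+O_b(\theta^3m). \tag{7}$$

**Lemma 6** ([18]). *Given $l$ and $\delta$, one can construct in time $\mathrm{poly}(l/\delta)$ a multiset $\Omega\subseteq\{-1,+1\}^l$ on which every nonempty product of coordinates has mean at most $\delta$ in absolute value.*

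The mean of any function $f$ on $\Omega$ is then within $\delta\|f\|$ of its mean on the full cube. Here $\|f\|$ is the sum of the absolute values of the Fourier coefficients of $f$. This norm is submultiplicative.

The reduction itself is unconditional.

**Lemma 7.** *For each $B\ge1$ there are constants $C_1,\beta_0>0$ as follows. Let $G$ be a graph with $N$ vertices and maximum degree at most $B$. Let $\beta\in[N^{-1/2},\beta_0]$ be the reciprocal of an integer. In deterministic time $2^{C_1\beta N}$ one can construct an instance, with $D=(1-\beta)/2$ and $d\le\max\{2,\log n\}\le C_1\beta N$. From any number within $\Delta$ of $R(D)$, one can compute the size $\mathrm{mc}(G)$ of a maximum cut to within*
$$C_1\big(\beta N+(\Delta+\log N)/\beta^2\big).$$

*Proof:* Implied constants depend only on $B$.

*A quadratic form.* Let $\mathcal E$ be the edge set. The domain $\mathcal Z$ has two points $a_v,b_v$ for each vertex $v$, and one point $p_e$ for each edge $e$. We take $Z$ uniform on these $m=2N+|\mathcal E|$ points. For $y\in\mathcal X^*$ and $e=uv$, let $S_e=y(a_u)+y(b_u)+y(a_v)+y(b_v)$, and define
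$$\mathrm{pen}(y)=\sum_e\big(S_e-2y(p_e)\big)^2=8|\mathcal E|+\sum_{\{i,j\}}A_{ij}\,y(i)y(j).$$
The last sum is over unordered pairs of distinct points. The $A_{ij}$ are integers, and $\sum_j|A_{ij}|\le16B$ for each $i$.

Associate with $y$ the cut $\sigma_v=y(a_v)y(b_v)$. If $e$ is cut, then $S_e=\pm2$, and the best choice of $y(p_e)$ makes the term for $e$ zero. Otherwise $S_e\in\{0,\pm4\}$, and the best choice makes it 4. Hence $\min_y\mathrm{pen}(y)=4(|\mathcal E|-\mathrm{mc}(G))$.

For the analysis only, fix a maximum cut $\sigma$ and define a random $\zeta\in\mathcal X^*$. The $\zeta(a_v)$ are independent fair signs, and $\zeta(b_v)=\sigma_v\zeta(a_v)$. The value $\zeta(p_e)$ is the sign of $S_e$, or a fresh fair sign if $S_e=0$. Every outcome minimizes $\mathrm{pen}$. The coordinates have mean zero by symmetry, and they satisfy the dependence hypothesis of Lemma 5 with $b=O(1)$.

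*A source.* Let $W$ be the least power of two with $W\ge16B$, and give each point of $\mathcal Z$ a list of $W$ slots. For each pair $\{i,j\}$, draw $|A_{ij}|$ independent fair signs. Place each in an unused slot of $i$, and place its product with $-\mathrm{sign}(A_{ij})$ in an unused slot of $j$. Fill all remaining slots with fresh fair signs. Finally, let $\xi(i)$ be the content of an independently and uniformly chosen slot of $i$.

Then $\xi$ is a function of a seed of $O(m)$ fair bits. Each coordinate reads $O(1)$ seed bits, and each seed bit is read by at most two coordinates. We have $\mathbb E\xi(i)=0$ and $\mathbb E\xi(i)\xi(j)=-A_{ij}/W^2$ for $i\ne j$. Writing $\langle x,y\rangle=\sum_ix(i)y(i)$, it follows that
$$\mathbb E\langle\xi,y\rangle^2=m-\frac2{W^2}\big(\mathrm{pen}(y)-8|\mathcal E|\big).$$
The maximum over $y$, attained at every outcome of $\zeta$, is
$$\tau=m+\frac8{W^2}\big(|\mathcal E|+\mathrm{mc}(G)\big)\in[m,2m]. \tag{8}$$

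*The instance.* As functions of the seed, the coordinates satisfy $\|\xi(i)\|\le K$ for an integer constant $K$. Therefore
$$\|e^{\theta\langle\xi,y\rangle}\|\le e^{K\theta m},\qquad\|\langle\xi,y\rangle^2\|\le K^2m^2.$$
Apply Lemma 6 with $\delta=2^{-\lceil2K\beta m\rceil}/(Km)^2$. Let $\pi$ be the law of $\xi$ when the seed is uniform on $\Omega$, and let $\mathcal X$ be its support. Since $\beta\ge N^{-1/2}$, both the construction time and $n$ are $2^{O(\beta N)}$. For all $y$ and all $0\le\theta\le\beta$,
$$\big|\mathbb E\langle X,y\rangle^2-\mathbb E\langle\xi,y\rangle^2\big|\le1,\qquad\mathbb Ee^{\theta\langle X,y\rangle}\le\mathbb Ee^{\theta\langle\xi,y\rangle}+1\le2\,\mathbb Ee^{\theta\langle\xi,y\rangle}. \tag{9}$$

*Its rate.* We have $\rho(x,y)=\frac12-\langle x,y\rangle/(2m)$. Substituting $s\ln2=2\theta m$ in (2) gives
$$J(D)\ln2=\max_{\theta\ge0}\big(\theta\beta m-\Lambda(\theta)\big),\qquad\Lambda(\theta)=\max_q\mathbb E\ln\sum_yq(y)e^{\theta\langle X,y\rangle}.$$
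For $\theta\le\beta$, Jensen's inequality, (9) and (7) give
$$\Lambda(\theta)\le\max_y\ln\mathbb Ee^{\theta\langle X,y\rangle}\le\tfrac12\theta^2\tau+O(\theta^3m)+\ln2. \tag{10}$$
In the other direction, let $q$ be the law of $\zeta$. Apply (7) to $\langle x,\zeta\rangle$ for each fixed $x$, average over $x\sim\pi$, and use (9). If $\beta_0$ is small enough, this gives, for $\theta\le4\beta$,
$$\Lambda(\theta)\ge\tfrac12\theta^2(\tau-1)-O(\theta^3m). \tag{11}$$

For small $\beta_0$, (11) implies $\Lambda(4\beta)/(4\beta)\ge\beta m$. The function $\Lambda$ is convex with $\Lambda(0)=0$, so $\Lambda(\theta)/\theta$ is nondecreasing. Values $\theta\ge4\beta$ thus give a nonpositive objective and may be ignored. Now use (11) on the remaining range for an upper bound, and (10) at $\theta=\beta m/\tau$ for a lower bound. Together with Lemma 3, this yields
$$R(D)\ln2=\frac{\beta^2m^2}{2\tau}+O(\beta^3N+\log N).$$
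On $[m,2m]$, the main term has derivative in $\tau$ of absolute value at least $\beta^2/8$. Inverting it, and then (8), proves the lemma. ∎

*Proof of Theorem 3:* By the standard linear-size, gap-preserving reductions of [19], Gap-ETH implies the following for some $B$ and $\gamma>0$. No randomized algorithm with running time $O(2^{\gamma N})$ computes $\mathrm{mc}(G)$ to within $\gamma N$ on all $N$-vertex graphs of maximum degree at most $B$.

Take $C_1$ from Lemma 7, and put $C_2=2C_1^2/\gamma$ and $c=\gamma/(8C_1C_2)$. We write $d_0=C_1\beta N$, so that $d\le d_0$ and $L\le2^{d_0}$. Throughout, $N$ is large.

(a) Choose $\beta\in[C_2/k,2C_2/k]$, with $k_0$ so large that $\beta\le\beta_0$ and $C_1\beta\le\gamma/4$. An algorithm with the stated error estimates $\mathrm{mc}(G)$ to within
$$C_1\beta N+\frac{C_1^2N}{k\beta}+O(\log N)\le\frac{\gamma N}4+\frac{\gamma N}2+O(\log N)\le\gamma N.$$
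The total time is $2^{d_0}+O(2^{2ckd_0})=O(2^{\gamma N/2})$, a contradiction.

(b) Choose $\beta$ so that $d_0\in[t,2t]$, where $t=(C_1C_2N)^{1/(2-\alpha)}$. Then $\beta\to0$, while $\beta^2N$ grows as a positive power of $N$. The error in $\mathrm{mc}(G)$ is at most
$$C_1d_0^\alpha/\beta^2+o(N)=C_1^3N^2d_0^{\alpha-2}+o(N)\le\gamma N/2+o(N).$$
The total time is at most $2^{4cC_1C_2N+o(N)}=2^{\gamma N/2+o(N)}$, again a contradiction.

Finally, assume only ETH. The quasi-linear PCP theorem [20] gives the same hardness of maximum cut, with the time bound replaced by $2^{N/\log^{a_0}N}$ for some constant $a_0$. Take $\beta=\Theta(\log^{-a_0-1}N)$ and $a=a_0+2$. A polynomial-time algorithm with error $O(d/\log^ad)$ would then estimate $\mathrm{mc}(G)$ to within $O(N/\log N)$ in time $2^{O(\beta N)}$, which is impossible. ∎

## VII. Application to Bayesian Active Learning

Suppose a learner who knows $\pi$ may ask arbitrary yes/no questions about the target, as in Kulkarni, Mitter, & Tsitsiklis [21], and must output a classifier of expected error at most $\epsilon$. As observed in [1], a deterministic learner is the same thing as a prefix-free code. Its optimal expected number of queries is therefore $R(\epsilon)$.

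In the minimax setting of [21], the query complexity is described through packing numbers, which depend only on the metric. Theorem 1 limits how precise such a description can be in the Bayesian setting. Two learning problems can have the same prior, the same distances, and the same joint laws for every $k$ classifiers, while one needs no queries and the other needs order $d/k$. Theorem 3 similarly limits the design of learners, since an explicit learner with nearly optimal query complexity would reveal an estimate of $R(\epsilon)$.

The proofs of both lower bounds use only that $d\le\log n$. The VC dimension is also at most $\log n$. Consequently, neither a metric quantity nor, under Gap-ETH, a polynomial-time one can estimate the query complexity with an error sublinear in the VC dimension.

## VIII. Open Problems

Several questions remain. We do not know whether the $\log d$ terms in Theorems 1 and 2 can be removed, or whether error $o(d)$ can be ruled out assuming only $\mathrm P\ne\mathrm{NP}$. Our lower bounds concern estimates at the same distortion, and do not apply to bounds such as (1) that allow a large factor of slack in $D$. It would be interesting to find the full trade-off between that slack, the additive error, and the running time. Finally, our hard classes are constructed for the purpose, and we leave open whether linear separators under the uniform distribution are as difficult.

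## References

[1] L. Yang, S. Hanneke, and J. Carbonell, "Characterizing optimal rates for lossy coding with finite-dimensional metrics," manuscript. See also "Bayesian active learning using arbitrary binary valued queries," in *Proc. ALT*, 2010.

[2] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[3] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[4] M. Li, B. Ma, and L. Wang, "Finding similar regions in many sequences," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[5] B. Brejová, D. G. Brown, I. M. Harrower, A. López-Ortiz, and T. Vinař, "Sharper upper and lower bounds for an approximation scheme for Consensus-Pattern," in *Proc. CPM*, 2005.

[6] J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, and W. M. Tai, "Finding the mode of a kernel density estimate," arXiv:1912.07673.

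[7] X. Luo, C. Musco, and C. Widdershoven, "Dimensionality reduction for general KDE mode finding," arXiv:2305.18755.

[8] J. Cardinal, S. Fiorini, and G. Joret, "Minimum entropy coloring," *J. Comb. Optim.*, vol. 16, 2008.

[9] V. Cohen-Addad, Karthik C. S., and E. Lee, "On approximability of clustering problems without candidate centers," in *Proc. SODA*, 2021.

[10] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Relat. Fields*, vol. 113, 1999.

[11] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[12] T. Kawabata and A. Dembo, "The rate-distortion dimension of sets and measures," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[13] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016.

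[14] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," in *Proc. ICALP*, 2017.

[15] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[16] T. J. Rivlin, *An Introduction to the Approximation of Functions*. Dover, 1981.

[17] V. Féray, P.-L. Méliot, and A. Nikeghbali, *Mod-φ Convergence: Normality Zones and Precise Deviations*. Springer, 2016. arXiv:1304.2934.

[18] N. Alon, O. Goldreich, J. Håstad, and R. Peralta, "Simple constructions of almost $k$-wise independent random variables," *Random Struct. Algorithms*, vol. 3, 1992.

[19] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[20] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, 2007.

[21] S. R. Kulkarni, S. K. Mitter, and J. N. Tsitsiklis, "Active learning using arbitrary binary valued queries," *Machine Learning*, vol. 11, 1993.
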